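\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\nn}{\boldsymbol{n}}
\newcommand{\VV}{\boldsymbol{\theta}}
\newcommand{\WW}{\tilde{\boldsymbol{\theta}}}
\newcommand{\Vn}{\theta_n}
\newcommand{\Wn}{\tilde{\theta}_n}
\newcommand{\dn}{\partial_{\nn}}
\newcommand{\Lad}{\mathcal{L}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dv}{div}

\title{A short derivation of the shape gradient and the critical-shape Hessian in the CCBM for advection--diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

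\begin{abstract}
This note gives a short proof of the shape sensitivity results of Cherrat, Afraites and Rabago for the coupled complex boundary method (CCBM).
The setting is theirs: a Dirichlet obstacle in dimension two or three, $C^{1,1}$ boundaries, a coercive advection--diffusion operator with Lipschitz coefficients, and Cauchy data in $H^{3/2}\times H^{1/2}$.
We obtain the shape gradient of the cost.
At a shape where the cost vanishes, we also obtain the shape Hessian and its compactness.
All three results follow from one limit of first-order difference quotients of the state, extended by zero into the obstacle.
The proof uses no derivative of the transported variational problem, no Rellich-type identity, and no second derivative of the state.
The existence of the Hessian at such a shape, a hypothesis in the original statement, becomes part of the conclusion.

\medskip
\noindent\textit{Keywords:} advection--diffusion, coupled complex boundary method, inverse obstacle problem, shape gradient, shape Hessian

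\medskip
\noindent\textit{MSC:} 49Q10, 49Q12, 35R30
\end{abstract}

\section{Introduction}\label{sec:intro}
An absorbing body placed in a flow changes the concentration of a transported substance, and one may try to locate the body from measurements on the outer boundary.
Let $D\subset\mathbb{R}^d$ be the flow region and $\omega\Subset D$ the obstacle, and put $\varOmega=D\setminus\overline{\omega}$, $\varSigma=\partial D$ and $\varGamma=\partial\omega$.
Given a Cauchy pair $(f,g)$ on $\varSigma$, one looks for an obstacle for which the problem
\begin{equation}\label{eq:over}
-\dv(\sigma\nabla u)+\bb\cdot\nabla u=0\ \text{ in }\varOmega,\qquad
u=0\ \text{ on }\varGamma,\qquad
u=f,\ \ \sigma\dn u=g\ \text{ on }\varSigma
\end{equation}
has a solution.

The coupled complex boundary method (CCBM) was introduced in \cite{CGHZ14} and applied to unknown boundaries in \cite{Afr22,Rab23,RAN24}.
It merges the two conditions on $\varSigma$ into $\sigma\dn u+iu=g+if$ and minimizes $J(\varOmega)=\frac12\int_\varOmega|\Im u|^2\,dx$.
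Cherrat, Afraites and Rabago \cite{CAR25} developed the method for \eqref{eq:over}.
Their main theoretical result has three parts \cite[Props.~4--6]{CAR25}: a boundary formula for the shape gradient of $J$, a boundary formula for the shape Hessian at a \emph{critical shape} (one where $\Im u=0$), and the compactness of that Hessian.
The aim of this note is to prove all three more simply, in the same setting: $d\in\{2,3\}$, $C^{1,1}$ boundaries, Lipschitz coefficients, a coercive form, and $(f,g)\in H^{3/2}(\varSigma)\times H^{1/2}(\varSigma)$.

The proof in \cite{CAR25} rests on three computations.
First, the state equation is transported to a fixed domain and differentiated, following \cite[Prop.~3.1]{Rab23}.
Second, the resulting volume terms, which contain derivatives of $\sigma$, $\bb$ and the deformation field, are reduced to a boundary integral by a Rellich-type identity.
Third, the cost is differentiated again, under the hypothesis that the state has a second material derivative.
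The rearrangement method \cite{IKP08} and the averaged adjoint method \cite{LS16} dispense with the derivative of the state; the former is used for the CCBM in \cite{RAN24,ECAR26} and extended to Hessians in \cite{KK14}.
Both methods still differentiate the transported form and then have to convert its derivative into a boundary integral.

None of these computations is needed here.
After extension by zero, the states of all nearby domains solve the \emph{same} equation away from $\varGamma$.
This determines the only possible limit of their difference quotients, so a Lipschitz bound is enough to make the quotients converge (Lemma~\ref{lem:key}).
The argument allows the base domain to move at the same time, and for this reason it also gives the Hessian at a critical shape.
Green's formula then produces a bounded operator $\GG:L^2(\varOmega)\to L^2(\varGamma)$ such that
\[
\text{the shape gradient is }\GG(\Im u),\qquad\text{and the Hessian at a critical shape is }\GG\GG^{*}.
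\]
Compactness from $H^{1/2}(\varGamma)$ to $H^{-1/2}(\varGamma)$ is then immediate.

The individual ingredients are classical.
The Lipschitz bound is the usual first step of the rearrangement method; see \cite{IKP08} and \cite[Lem.~3.4]{ECAR26}.
Weak limits of transported difference quotients appear in \cite{SZ92}.
Testing away from the moving boundary is the standard way to identify a shape derivative whose existence is already known, typically from the implicit function theorem; see \cite{Sim80} and \cite[Sec.~5.3]{HP18}.
Compactness of shape Hessians at exact solutions goes back to work such as \cite{EH05,ADK08}.
Our contribution is to let the identification step prove existence as well, and to carry it out with a moving base domain, so that one first-order lemma covers all three results.

Section~\ref{sec:setting} fixes the hypotheses and introduces the state and adjoint problems.
Section~\ref{sec:sensitivity} proves the three results, as Propositions~\ref{prop:gradient}--\ref{prop:compact}.
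Section~\ref{sec:admm} deduces the gradient formulas for the augmented Lagrangian used in \cite{CAR25}, and Section~\ref{sec:conclusion} closes the note.

\section{The problem setting}\label{sec:setting}
Function spaces are complex unless they are called real, and $\varphi=\varphi_1+i\varphi_2$ is the decomposition into real and imaginary parts.
We write $\norm{\cdot}_0$ and $\norm{\cdot}_1$ for the norms of $L^2(D)$ and $H^1(D)$.
The unit normal $\nn$ points out of $\varOmega$, and $c$ is a positive constant that may vary between occurrences.

\subsection{Assumptions and admissible domains}
\begin{assumption}\label{ass}
The set $D\subset\mathbb{R}^d$, $d\in\{2,3\}$, is bounded, open and of class $C^{1,1}$.
The coefficients $\sigma\in W^{1,\infty}(D)$ and $\bb\in W^{1,\infty}(D)^d$ and the data $f\in H^{3/2}(\varSigma)$ and $g\in H^{1/2}(\varSigma)$ are real, and $\sigma\geqslant\sigma_0>0$.
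\end{assumption}
This assumption is in force throughout.
On $H^1(D)$ we define the forms
\[
a(\varphi,\psi)=\int_D\big(\sigma\nabla\varphi\cdot\nabla\overline\psi+(\bb\cdot\nabla\varphi)\overline\psi\big)\,dx+i\int_\varSigma\varphi\overline\psi\,dS,
\qquad
l(\psi)=\int_\varSigma(g+if)\overline\psi\,dS.
\]
They do not depend on the obstacle, which enters only through the subspace
\[
V(\varOmega)=\{\psi\in H^1(D)\mid\psi=0\text{ a.e.\ in }\omega\}.
\]
We call $\varOmega=D\setminus\overline\omega$ \emph{admissible}, with constant $\alpha>0$, if $\omega\Subset D$ is a nonempty open set of class $C^{1,1}$ and
\begin{equation}\label{eq:coercive}
\Re\, a(\psi,\psi)\geqslant\alpha\norm{\psi}_1^2\qquad\text{for all }\psi\in V(\varOmega).
\end{equation}
Inequality \eqref{eq:coercive} holds if $c_P\norm{\bb}_{L^\infty}<\sigma_0$, where $c_P$ is the Poincar\'e constant of $V(\varOmega)$.
This is the smallness condition imposed in \cite[Assumption~2.1(iv)]{CAR25}, so every domain considered there is admissible here.

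The space $V(\varOmega)$ consists of the zero extensions of the functions in $H^1(\varOmega)$ with zero trace on $\varGamma$.
The functions in $C^\infty(\overline D)$ that vanish near $\overline\omega$ are dense in it.
If $\psi\in V(\varOmega)$, the volume integral in $a(\varphi,\psi)$ runs over $\varOmega$ only, and we use the same notation for every $\varphi\in H^1(\varOmega)$.

\subsection{The complex state and adjoint problems}
Let $\varOmega$ be admissible and $h\in L^2(\varOmega)$.
By the Lax--Milgram lemma, there are a unique \emph{state} $u=u(\varOmega)\in V(\varOmega)$ and a unique \emph{adjoint state} $p=p[h]\in V(\varOmega)$ such that
\begin{equation}\label{eq:weak}
a(u,\psi)=l(\psi),\qquad a(\psi,p)=-\int_\varOmega\psi\overline h\,dx\qquad\text{for all }\psi\in V(\varOmega).
\end{equation}
Since $u$ vanishes in $\omega$, the CCBM cost is an integral over the fixed set $D$:
\[
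J(\varOmega)=\frac12\int_\varOmega u_2^2\,dx=\frac12\norm{u_2}_0^2 .
\]
We say that $\varOmega$ is \emph{critical} if $u_2=0$.
By uniqueness of the state, an admissible domain on which \eqref{eq:over} is solvable is critical, and hence minimizes $J$.

Besides basic facts on Sobolev spaces, we use the standard $H^2$ estimate for $C^{1,1}$ domains and Lipschitz coefficients \cite[Thms.~4.16 and~4.18]{McL00}.
It states that if $F\in L^2(\varOmega)$, $k\in H^{1/2}(\varSigma)$, and $\varphi\in V(\varOmega)$ is a weak solution of $-\dv(\sigma\nabla\varphi)=F$ in $\varOmega$ with $\sigma\dn\varphi=k$ on $\varSigma$, then
\[
\norm{\varphi}_{H^2(\varOmega)}\leqslant c\big(\norm{\varphi}_1+\norm{F}_{L^2(\varOmega)}+\norm{k}_{H^{1/2}(\varSigma)}\big).
\]
We apply it to $u$ with $(F,k)=(-\bb\cdot\nabla u,\,g+if-iu)$, and to $p$ with $(F,k)=(\dv(p\bb)-h,\,(i-\bb\cdot\nn)p)$.
This gives
\begin{equation}\label{eq:reg}
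u\in H^2(\varOmega),\qquad\norm{p[h]}_{H^2(\varOmega)}\leqslant c\norm{h}_{L^2(\varOmega)}.
\end{equation}

Put $\Lad\psi=\dv(\sigma\nabla\psi+\psi\bb)$ and $\Bad\psi=\sigma\dn\psi+(\bb\cdot\nn)\psi-i\psi$.
For $\varphi\in H^1(\varOmega)$ and $\psi\in H^2(\varOmega)\cap V(\varOmega)$, Green's formula reads
\begin{equation}\label{eq:green}
a(\varphi,\psi)=-\int_\varOmega\varphi\,\overline{\Lad\psi}\,dx+\int_\varGamma\sigma\varphi\,\dn\overline\psi\,dS+\int_\varSigma\varphi\,\overline{\Bad\psi}\,dS.
\end{equation}
Thus $p[h]$ is the unique solution in $H^2(\varOmega)$ of
\begin{equation}\label{eq:adjoint}
\Lad p=h\ \text{ in }\varOmega,\qquad p=0\ \text{ on }\varGamma,\qquad\Bad p=0\ \text{ on }\varSigma,
\end{equation}
which is the adjoint system \cite[Eqs.~(19) and~(25)]{CAR25} with right-hand side $h$.

\section{Shape Sensitivity Analysis}\label{sec:sensitivity}
\subsection{Shape perturbations and difference quotients of the state}
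Let $\Theta$ be the space of real $C^{1,1}$ vector fields with compact support in $D$.
For $\VV,\WW\in\Theta$ we write $T_t=\mathrm{id}+t\VV$, $\tilde T_s=\mathrm{id}+s\WW$, $\Vn=\VV\cdot\nn$ and $\Wn=\WW\cdot\nn$.
The shape derivatives of $J$ are
\[
dJ(\varOmega)[\VV]=\lim_{t\to0}\frac{J(T_t\varOmega)-J(\varOmega)}{t},\qquad
d^2J(\varOmega)[\VV,\WW]=\lim_{s\to0}\frac{dJ(\tilde T_s\varOmega)[\VV]-dJ(\varOmega)[\VV]}{s}.
\]

For small $|t|$, the map $T_t$ is a $C^{1,1}$ diffeomorphism of $D$ that equals the identity near $\varSigma$.
For $m\in\{0,1\}$ and $\varphi\in H^m(D)$, it satisfies
\begin{equation}\label{eq:comp}
\tfrac12\norm{\varphi}_m\leqslant\norm{\varphi\circ T_t}_m\leqslant2\norm{\varphi}_m,
\qquad\lim_{t\to0}\norm{\varphi\circ T_t-\varphi}_m=0,
\end{equation}
and for $\varphi\in H^1(D)$,
\begin{equation}\label{eq:ftc}
\frac{\varphi\circ T_t-\varphi}{t}=\int_0^1\VV\cdot\big((\nabla\varphi)\circ T_{\tau t}\big)\,d\tau .
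\end{equation}
The inequalities follow from the chain rule and a change of variables.
The limit and \eqref{eq:ftc} are clear for smooth $\varphi$ and extend by density.

\begin{lemma}[Lipschitz bound]\label{lem:lip}
Let $\varOmega$ be admissible with constant $\alpha$, and let $\VV\in\Theta$.
There are $t_0,c>0$, depending on $\varOmega$ only through $\alpha$, such that for $|t|\leqslant t_0$ the domain $T_t\varOmega$ is admissible with constant $\alpha/8$ and
\[
\norm{u(T_t\varOmega)\circ T_t-u(\varOmega)}_1\leqslant c|t|.
\]
\end{lemma}
\begin{proof}
The functions $DT_t-I$, $\det DT_t-1$, $\sigma\circ T_t-\sigma$ and $\bb\circ T_t-\bb$ are $O(t)$ uniformly in $D$, and $T_t$ fixes each point of $\varSigma$.
Substituting $x\mapsto T_t(x)$ in $a(\varphi,\psi)$ therefore gives
\begin{equation}\label{eq:almost}
|a(\varphi\circ T_t,\psi\circ T_t)-a(\varphi,\psi)|\leqslant c|t|\,\norm{\varphi}_1\norm{\psi}_1\qquad\text{for all }\varphi,\psi\in H^1(D).
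\end{equation}
The map $\psi\mapsto\psi\circ T_t$ takes $V(T_t\varOmega)$ onto $V(\varOmega)$.
Hence $\Re\,a(\psi,\psi)\geqslant(\alpha/4-c|t|)\norm{\psi}_1^2$ on $V(T_t\varOmega)$.
For small $|t|$ this proves admissibility, and it shows that $u_t=u(T_t\varOmega)$ satisfies $\norm{u_t}_1\leqslant c/\alpha$.

Let $e=u_t\circ T_t-u\in V(\varOmega)$ and write $e=\psi\circ T_t$ with $\psi\in V(T_t\varOmega)$.
Then $a(u,e)=l(e)=l(\psi)=a(u_t,\psi)$, and by \eqref{eq:almost},
\[
\alpha\norm{e}_1^2\leqslant|a(e,e)|=|a(u_t\circ T_t,\psi\circ T_t)-a(u_t,\psi)|\leqslant c|t|\,\norm{e}_1.\qedhere
\]
\end{proof}

By \eqref{eq:reg}, we have $\VV\cdot\nabla u\in H^1(\varOmega)$.
The Lax--Milgram lemma gives a unique $z=z[\VV]\in V(\varOmega)$ with
\begin{equation}\label{eq:z}
a(z,\psi)=a(\VV\cdot\nabla u,\psi)\qquad\text{for all }\psi\in V(\varOmega).
\end{equation}
We set $u'[\VV]=z[\VV]-\VV\cdot\nabla u$.
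This function lies in $L^2(D)$ and vanishes in $\omega$.
The next lemma is the main step.

\begin{lemma}[Difference quotients with a moving base]\label{lem:key}
Let $\varOmega$ be admissible and $\VV,\WW\in\Theta$.
Put $\varOmega_{s,t}=T_t(\tilde T_s\varOmega)$ and $u_{s,t}=u(\varOmega_{s,t})$.
Then, as $(s,t)\to(0,0)$ with $t\neq0$,
\[
\frac{u_{s,t}-u_{s,0}}{t}\to u'[\VV]\qquad\text{and}\qquad
\frac{u_{s,t}\circ T_t-u_{s,0}}{t}\to z[\VV]\qquad\text{in }L^2(D).
\]
\end{lemma}
\begin{proof}
The first quotient equals $z_{s,t}-r_{s,t}$, where
\[
z_{s,t}=\frac{u_{s,t}\circ T_t-u_{s,0}}{t}\in V(\varOmega_{s,0}),\qquad
r_{s,t}=\frac{u_{s,t}\circ T_t-u_{s,t}}{t}.
\]
Lemma~\ref{lem:lip}, applied first to $(\varOmega,\WW)$ and then to $(\varOmega_{s,0},\VV)$, gives
\[
\norm{u_{s,0}\circ\tilde T_s-u}_1\leqslant c|s|,\qquad\norm{z_{s,t}}_1\leqslant c,
\]
with $c$ independent of small $s$ and $t$.
By these bounds and \eqref{eq:comp}, both $u_{s,t}\circ T_t\circ\tilde T_s$ and $u\circ T_t\circ\tilde T_s$ tend to $u$ in $H^1(D)$, and so $\norm{u_{s,t}-u}_1\to0$.
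Now \eqref{eq:ftc} and \eqref{eq:comp} yield
\[
\norm{r_{s,t}-\VV\cdot\nabla u}_0\leqslant c\norm{u_{s,t}-u}_1+c\sup_{|\tau|\leqslant|t|}\norm{(\nabla u)\circ T_\tau-\nabla u}_0\to0 .
\]

It remains to prove that $z_{s,t}\to z$ in $L^2(D)$.
By the compact embedding of $H^1(D)$ in $L^2(D)$, every sequence of parameters tending to $(0,0)$ has a subsequence along which $z_{s,t}$ converges to some $\zeta$, weakly in $H^1(D)$ and strongly in $L^2(D)$.
Each compact subset of $\omega$ lies in $\tilde T_s\omega$ for small $s$, so $\zeta\in V(\varOmega)$.

Let $\psi\in C^\infty(\overline D)$ vanish near $\overline\omega$.
For small $s$ and $t$, it belongs to both $V(\varOmega_{s,t})$ and $V(\varOmega_{s,0})$.
Thus $a(u_{s,t}-u_{s,0},\psi)=l(\psi)-l(\psi)=0$.
Since $r_{s,t}$ and $\VV\cdot\nabla u$ vanish near $\varSigma$, formula \eqref{eq:green} applies to them with no boundary terms, and
\[
a(z_{s,t},\psi)=a(r_{s,t},\psi)=-\int_\varOmega r_{s,t}\,\overline{\Lad\psi}\,dx
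\ \longrightarrow\ -\int_\varOmega(\VV\cdot\nabla u)\,\overline{\Lad\psi}\,dx=a(\VV\cdot\nabla u,\psi).
\]
Such $\psi$ are dense in $V(\varOmega)$, so $\zeta$ solves \eqref{eq:z}.
Hence $\zeta=z$ for every such subsequence, and the whole family converges.
\end{proof}

\subsection{The shape gradient of the cost}
Let $h\in L^2(\varOmega)$ and $p=p[h]$.
Since $u=0$ on $\varGamma$, we have $\VV\cdot\nabla u=\Vn\dn u$ there.
Using \eqref{eq:weak}, \eqref{eq:z} and \eqref{eq:green} in turn, we find
\[
-\int_\varOmega z\overline h\,dx=a(z,p)=a(\VV\cdot\nabla u,p)=-\int_\varOmega(\VV\cdot\nabla u)\overline h\,dx+\int_\varGamma\sigma\,\dn u\,\dn\overline p\,\Vn\,dS,
\]
that is,
\begin{equation}\label{eq:dual}
\int_\varOmega u'[\VV]\,\overline h\,dx=-\int_\varGamma\sigma\,\dn u\,\dn\overline{p[h]}\,\Vn\,dS.
\end{equation}
For real $h$, define
\[
\GG h=-\sigma\,\Im\big(\dn u\,\dn\overline{p[h]}\big)=\sigma\big(\dn u_1\,\dn p_2[h]-\dn u_2\,\dn p_1[h]\big)\quad\text{on }\varGamma.
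\]
As $d\leqslant3$, the trace map is bounded from $H^1(\varOmega)$ to $L^4(\varGamma)$.
By H\"older's inequality and \eqref{eq:reg}, $\GG$ is therefore a bounded linear operator between the real spaces $L^2(\varOmega)$ and $L^2(\varGamma)$.
The imaginary part of \eqref{eq:dual} says that
\begin{equation}\label{eq:G}
\int_\varOmega u_2'[\VV]\,h\,dx=\int_\varGamma(\GG h)\,\Vn\,dS\quad\text{for all real }h,
\qquad\text{or equivalently}\qquad u_2'[\VV]=\GG^*\Vn .
\end{equation}

\begin{proposition}[Shape gradient; {\cite[Prop.~4]{CAR25}}]\label{prop:gradient}
The cost $J$ is shape differentiable at every admissible $\varOmega$.
If $p\in H^2(\varOmega)\cap V(\varOmega)$ solves \eqref{eq:adjoint} with $h=u_2$, then
\[
dJ(\varOmega)[\VV]=\int_\varGamma\sigma\big(\dn u_1\,\dn p_2-\dn u_2\,\dn p_1\big)\Vn\,dS\qquad\text{for all }\VV\in\Theta.
\]
\end{proposition}
\begin{proof}
We have $J(T_t\varOmega)=\frac12\norm{\Im u_{0,t}}_0^2$.
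By Lemma~\ref{lem:key}, the map $t\mapsto u_{0,t}\in L^2(D)$ has derivative $u'[\VV]$ at $t=0$.
Hence
\begin{equation}\label{eq:dJ}
dJ(\varOmega)[\VV]=\int_D u_2\,u_2'[\VV]\,dx,
\end{equation}
and \eqref{eq:G} with $h=u_2$ gives the formula, which is linear and continuous in $\VV$.
\end{proof}

\subsection{The shape Hessian at a critical shape}
By the second limit in Lemma~\ref{lem:key} with $s=0$, the function $z[\VV]$ is the material derivative of the state, taken in $L^2(D)$.
At a critical shape we have $\nabla u_2=0$, so $u_2'[\VV]=z_2[\VV]$.
This is the function denoted by $\dot u_{2,\VV}$ in \cite{CAR25}.

\begin{proposition}[Shape Hessian; cf.\ {\cite[Prop.~5]{CAR25}}]\label{prop:hessian}
Let $\varOmega$ be admissible and critical, and let $\VV,\WW\in\Theta$.
Then $d^2J(\varOmega)[\VV,\WW]$ exists, and
\[
d^2J(\varOmega)[\VV,\WW]=\int_\varOmega u_2'[\VV]\,u_2'[\WW]\,dx=\int_\varGamma\sigma\,\dn u_1\,\dn w_2\,\Vn\,dS,
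\]
where $w\in H^2(\varOmega)\cap V(\varOmega)$ solves \eqref{eq:adjoint} with $h=u_2'[\WW]=\dot u_{2,\WW}$.
\end{proposition}
\begin{proof}
For small $s$, Lemma~\ref{lem:key} on the admissible domain $\tilde T_s\varOmega$ shows that the limit $y_s=\lim_{t\to0}(u_{s,t}-u_{s,0})/t$ exists in $L^2(D)$.
On $\varOmega$, the lemma gives a joint limit in $(s,t)$, and therefore $y_s\to u'[\VV]$ as $s\to0$.
Since $u_2=0$, the same lemma for the field $\WW$ gives $\Im u_{s,0}/s\to u_2'[\WW]$ in $L^2(D)$.
Formula \eqref{eq:dJ}, used on $\tilde T_s\varOmega$ and on $\varOmega$, now yields
\[
\frac{dJ(\tilde T_s\varOmega)[\VV]-dJ(\varOmega)[\VV]}{s}=\int_D\frac{\Im u_{s,0}}{s}\,\Im y_s\,dx\ \longrightarrow\ \int_\varOmega u_2'[\WW]\,u_2'[\VV]\,dx.
\]
The boundary expression is \eqref{eq:G} with $h=u_2'[\WW]$, because $\dn u_2=0$.
\end{proof}

\subsection{Compactness of the Hessian}
The normal components $\Vn$, $\VV\in\Theta$, are dense in the real space $H^{1/2}(\varGamma)$.
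Indeed, $\nn$ is Lipschitz, so for $\xi\in H^{1/2}(\varGamma)$ we may extend $\xi\nn$ to an $H^1$ field supported near $\varGamma$ and mollify it.
There is thus at most one bounded operator $\mathcal H:H^{1/2}(\varGamma)\to H^{-1/2}(\varGamma)$ with $\langle\mathcal H\Wn,\Vn\rangle=d^2J(\varOmega)[\VV,\WW]$ for all $\VV,\WW\in\Theta$.
It is called the Riesz operator of the Hessian.

\begin{proposition}[Compactness; cf.\ {\cite[Prop.~6]{CAR25}}]\label{prop:compact}
Let $\varOmega$ be admissible and critical.
The Riesz operator of $d^2J(\varOmega)$ is $\GG\GG^*$.
It is bounded on $L^2(\varGamma)$ and compact from $H^{1/2}(\varGamma)$ to $H^{-1/2}(\varGamma)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:hessian} and \eqref{eq:G},
\[
d^2J(\varOmega)[\VV,\WW]=\int_\varOmega(\GG^*\Vn)(\GG^*\Wn)\,dx=\int_\varGamma(\GG\GG^*\Wn)\,\Vn\,dS.
\]
The operator $\GG\GG^*$ is bounded on $L^2(\varGamma)$, the embedding $H^{1/2}(\varGamma)\hookrightarrow L^2(\varGamma)$ is compact, and the embedding $L^2(\varGamma)\hookrightarrow H^{-1/2}(\varGamma)$ is continuous.
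\end{proof}

In particular, the Hessian is not coercive on $H^{1/2}(\varGamma)$, which is the instability discussed in \cite{CAR25}.

\begin{remark}
The regularity of $\varSigma$ is left implicit in \cite{CAR25}.
We took $\varSigma$ of class $C^{1,1}$ in order to have $u,p,w\in H^2(\varOmega)$, as asserted there.
The proofs in this section use $H^2$ estimates only away from $\varSigma$, since \eqref{eq:green} is applied only to functions $\varphi$ that vanish near $\varSigma$.
\end{remark}

\begin{remark}
For Lipschitz coefficients, $t\mapsto\sigma\circ T_t$ need not be differentiable in $L^\infty(D)$; an example is $\sigma=1+|x_1|$ with $\VV$ transversal to $\{x_1=0\}$.
The usual proof by the implicit function theorem therefore needs modification under Assumption~\ref{ass}.
The issue does not arise above, because the transported form is used only through the inequality \eqref{eq:almost}.
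\end{remark}

\section{Application to the ADMM functional}\label{sec:admm}
The alternating direction method of multipliers (ADMM) in \cite{CAR25} requires the shape gradient of
\[
Y(\varOmega)=J(\varOmega)+\int_\varOmega\Big(\frac\beta2(u_1-v)^2+\lambda(u_1-v)\Big)\,dx,\qquad\beta>0.
\]
We take $v$ and $\lambda$ to be fixed real functions in $H^1(D)$, so that they are defined on the perturbed domains and have traces on $\varGamma$.
Put $\mu=\beta(u_1-v)+\lambda$ and $\rho=\frac\beta2v^2-\lambda v\in W^{1,1}(D)$.

\begin{proposition}[cf.\ {\cite[Props.~7 and~8]{CAR25}}]\label{prop:admm}
Let $\varOmega$ be admissible, $\VV\in\Theta$, and $v,\lambda\in H^1(D)$ real.
With $q=p[i\mu-u_2]$ and $\Lambda=p[\mu]$,
\begin{align*}
dY(\varOmega)[\VV]&=\int_\varGamma\big(\sigma(\dn q_1\,\dn u_2-\dn q_2\,\dn u_1)+\rho\big)\Vn\,dS\\
&=\int_\varGamma\big(\GG u_2-\sigma(\dn\Lambda_1\,\dn u_1+\dn\Lambda_2\,\dn u_2)+\rho\big)\Vn\,dS.
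\end{align*}
\end{proposition}
\begin{proof}
Write $Y(\varOmega)=\int_D\big(\frac12u_2^2+\frac\beta2u_1^2+(\lambda-\beta v)u_1\big)\,dx+\int_\varOmega\rho\,dx$.
Lemma~\ref{lem:key} differentiates the first integral.
For $\rho\in W^{1,1}(D)$, the derivative of $\int_{T_t\varOmega}\rho\,dx$ at $t=0$ is $\int_\varGamma\rho\,\Vn\,dS$ \cite[Thm.~5.2.2]{HP18}.
Hence
\[
dY(\varOmega)[\VV]=\int_\varOmega\big(u_2\,u_2'[\VV]+\mu\,u_1'[\VV]\big)\,dx+\int_\varGamma\rho\,\Vn\,dS.
\]
The first formula follows from the imaginary part of \eqref{eq:dual} with $h=i\mu-u_2$.
The second follows from \eqref{eq:G} with $h=u_2$ and the real part of \eqref{eq:dual} with $h=\mu$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{ass} and the coercivity condition \eqref{eq:coercive}, the shape gradient of the CCBM cost, its Hessian at a critical shape, and the compactness of that Hessian follow from Lemma~\ref{lem:key} and Green's formula.
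The argument depends on two features of the problem.
The homogeneous Dirichlet condition places all states in the single space $H^1(D)$, and the vanishing of $\Im u$ at a critical shape makes first-order information on the state sufficient for the Hessian.
As in \cite{CAR25}, no boundary formula for the Hessian is claimed at other shapes.

\end{document}
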